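# Beyond the Training Sample: A Classification of What Can Be Learned at the Absolute Top of the List

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ranking algorithms such as the Infinite Push are trained on a small labeled sample and then judged by the number of positives they place above every negative in a much longer list. In this paper, we classify how large this number can be guaranteed to be, for every class of ranking functions. Fix the size of the training sample, and let the list contain $P$ positives that some function in the class ranks perfectly. The best guarantee is then of exactly one of four kinds: bounded, polynomial but sublinear in $P$, a constant fraction of $P$, or nearly all of $P$. The boundaries are the VC dimension, a form of the strong Erdős–Hajnal property, and a star number. For VC dimension $v$, the worst growth exponent is $\Theta(2^{-v})$. For linear functions on $\mathbb{R}^d$ and polynomially many labels, the optimal fraction is $d^{-\Theta(d)}$, whereas algorithms that output a linear function have only a bounded guarantee. We also show that the Infinite Push is inconsistent for its own risk, although a universally consistent rule exists.

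**Keywords:** Bipartite ranking; positives at the top; VC dimension; Erdős–Hajnal property; consistency.

## 1 Introduction

In many ranking applications, labels are scarce and the list to be ranked is enormous. A few assayed compounds are used to order a whole chemical library, and a few judged documents are used to order a whole collection. The user reads only the beginning of the result, so errors there matter most.

This has motivated algorithms that concentrate on the top of the list [24, 1, 22, 7, 18, 17]. The most demanding criterion is the number of positives ranked above *all* negatives. It is the limiting case of Rudin's P-Norm Push [24] and the target of Agarwal's Infinite Push [1]. Rudin asked whether generalization can be guaranteed for it. Agarwal gave a bound, but one of its terms depends on the distribution of negatives and can be arbitrarily close to 1. Li et al. [18] instead allow a small fraction of the negatives to outrank a positive. On a long list, a small fraction is many objects. Neither result says whether a fixed number of labels can guarantee a clean top segment that grows with the list.

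In this paper, we answer this question for every class of ranking functions. Our contributions are the following:

- We prove that exactly four behaviors occur, and characterize each combinatorially. Every class of finite VC dimension admits a clean top segment of polynomial length. Linear length is possible precisely when the class has a one-sided strong Erdős–Hajnal property.
- We determine the worst growth exponent for a given VC dimension, up to a constant factor.
- We give matching bounds for linear ranking functions, and a distribution-free bound on the risk $R_\infty$ studied in [24, 1]. Algorithms that return a linear function, including the linear Infinite Push, cannot attain these rates.
- We answer the consistency question raised in [1], in the negative, for the Gaussian kernel with any vanishing regularization sequence. We also give a universally consistent rule.

The closest work in learning theory concerns learning with no false positives [21, 4, 15] and reliable or perfect selective classification [23, 13]. There one requires nearly full recall, or correctness with certainty, and even halfplanes cannot be learned. The last of our four cases is essentially Natarajan's condition [21]. The two middle cases appear when one asks only for a clean *initial segment* with high probability.

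Our combinatorial tools come from range searching [9, 10, 16, 20] and semi-algebraic Ramsey theory [2, 14]. Related inner approximations, under the names containers and brackets, are studied in [8, 12]. What is new here is the equivalence between such structures and ranking, the resulting classification, and the matching impossibility results.

Section 2 fixes the setting, and Section 3 gives an algorithm that is near-optimal for every class. Section 4 states the classification. Sections 5 and 6 treat linear functions and consistency, and Section 7 lists open questions.

## 2 Preliminaries

A *list* is a finite family of objects, each with an instance in a space $X$ and a positive or negative label. Instances may repeat. For a nonempty class $\mathcal F$ of ranking functions $f:X\to\mathbb R$, let

$$\mathcal H=\big\{\{x:f(x)>t\}: f\in\mathcal F,\ t\in\mathbb R\big\}. \tag{2.1}$$

We identify $H\in\mathcal H$ with the set of objects whose instances it contains. A list is *separable* if its positives form such a set, that is, if some $f\in\mathcal F$ ranks it perfectly.

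Following the experimental practice of [1], we split the list at random. Given $1\le m\le P$, each object enters the training set independently with probability $m/P$. A list with $P$ positives thus supplies about $m$ of them for training. An algorithm, possibly randomized, sees all the instances and the training labels, and orders the remaining *test* objects.

Let $\mathrm{Top}(P,m,\delta)$ be the largest $k$ for which some algorithm achieves the following. On every separable list with at least $P$ positives, with probability at least $1-\delta$, it places $k$ test positives above all test negatives. The number of negatives is unrestricted.

For example, put $P$ positives at the center of an equilateral triangle, and one object at each vertex. Make one random vertex positive and the other two negative. The list is linearly separable, and for large $P$ the vertices are unlikely to be in the training set. A linear function scores the center strictly above both negatives only if it guesses the positive vertex. An algorithm that simply puts the center first needs no guess.

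Three properties of $\mathcal H$ will matter.

- Its *VC dimension* is denoted by $v$.
- Its (one-sided) *star number* $s$ is the largest $n$ for which there are instances $x_1,\dots,x_n$ and sets $H_1,\dots,H_n\in\mathcal H$ with $x_j\in H_i$ exactly when $i\neq j$. Clearly $1\le v\le s\le\infty$.
- It has the *rectangle property* if, for some $c>0$, the following holds for every unlabeled list $U$ and every distribution $\nu$ on the subsets of $U$ cut out by $\mathcal H$:

$$\mathbf E_{H\sim\nu}|H|\ge \tfrac12|U|\quad\Longrightarrow\quad \exists A\subseteq U:\ \ |A|\ge c|U|,\ \ \nu(H\supseteq A)\ge c. \tag{2.2}$$

The last is a one-sided, density form of the strong Erdős–Hajnal property.

We use the following standard facts about a set family of VC dimension at most $v$. The letter $C$ denotes constants that may change from line to line.

- *Nets* [5]. For $\epsilon,\delta\le1/2$, a sample of size $C(v\ln(1/\epsilon)+\ln(1/\delta))/\epsilon$ meets every member of measure at least $\epsilon$, with probability at least $1-\delta$. By coupling, this also holds for sampling without replacement.
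- *Sauer's lemma* (see [5]). The family cuts out at most $(n+1)^v$ subsets of $n$ points.
- *Packing* [16]. Under any probability measure, a subfamily whose pairwise symmetric differences have measure at least $\epsilon$ has at most $e(v+1)(2e/\epsilon)^v$ members.
- *Duality* [3]. The sets $\{H:x\in H\}$, indexed by $x$, form a family of VC dimension less than $2^{v+1}$.

## 3 The Hedged Push Algorithm

The training sample can locate a region that is mostly positive, but it cannot find the few negatives hidden there. Our algorithm therefore hedges against all the ways in which $\mathcal H$ allows them to be arranged. Call $H\in\mathcal H$ *$\eta$-full* on a list $U$ if it omits at most $\eta|U|$ objects of $U$. The algorithm is shown in Figure 1. Its first step is a standard device in learning from positive and unlabeled data [19].

> **Algorithm Hedged Push**
>
> **Inputs:** A list with its training labels; parameters $\eta,\delta$.
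>
> - [Localize] Among the sets in $\mathcal H$ that contain all training positives, choose one with the fewest objects. Let $U$ be its test objects.
> - [Hedge] For the largest possible $k$, find a distribution on $k$-element sets $A\subseteq U$ such that $\mathbf P[A\subseteq H]\ge1-\delta$ for every $H$ that is $\eta$-full on $U$.
>
> **Output:** Draw $A$ and rank it first.

Figure 1: The Hedged Push algorithm.

Let $\kappa(n,\eta,\delta)$ be the largest $k\le n$ with the following property. For every list $U$ of $n$ objects and every distribution $\nu$ on $\eta$-full sets, some $k$-element set $A\subseteq U$ has $\nu(H\supseteq A)\ge1-\delta$. This quantity governs both the Hedged Push and all its competitors.

**THEOREM 3.1. (REDUCTION)**

*(a) Let $v<\infty$ and $\eta,\delta<1/2$. If $m\ge C(v\ln(1/\eta)+\ln(1/\delta))/\eta$ and $P\ge8m$, then the Hedged Push gives*

$$\mathrm{Top}(P,m,2\delta)\ \ge\ \min_{n\ge P/2}\kappa(n,\eta,\delta). \tag{3.3}$$

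*(b) For every class, and all $n,\eta$ with $(1-\eta)n\ge P$,*

$$\mathrm{Top}(P,m,\delta)\ \le\ \kappa\big(n,\ \eta,\ \delta+\eta nm/P\big). \tag{3.4}$$

*Proof.* (a) Let $H^*$ be the set of positives, and let $P'=|H^*|\ge P$. By Chernoff's bound, the number of training positives lies between $m/2$ and $P'/4$, except with probability $2e^{-m/8}\le\delta/2$. Given their number, they form a uniform subset of $H^*$. So, except with further probability $\delta/2$, every $H\in\mathcal H$ containing them omits at most $\eta P'/2$ positives.

The chosen set has at most $P'$ objects, and therefore at most $\eta P'/2$ negatives. Moreover $|U|\ge(1-\eta/2-1/4)P'\ge P'/2$. Hence $H^*$ is $\eta$-full on $U$, and $A\subseteq H^*$ with conditional probability at least $1-\delta$. The minimax theorem for finite games gives $k\ge\kappa(|U|,\eta,\delta)$.

(b) Take $U$ and $\nu$ as in the definition of $\kappa$, and let the positives be $H\sim\nu$. Take an algorithm attaining $k=\mathrm{Top}(P,m,\delta)$. Let $A$ be the first $k$ objects it ranks when told that all training objects are positive. Then $A$ is independent of $H$. It agrees with the real output unless some negative enters the training set, which has probability at most $\eta nm/P$. Thus $A$ is a $k$-element subset of $H$ with probability at least $1-\delta-\eta nm/P$. Some fixed value of $A$ does at least as well. □

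We record a convenient form of part (b).

**COROLLARY 3.1.** *Let $\eta=(1-\delta)/(4m)$, and let $\nu$ be a distribution on $\eta$-full sets of a list $U$. For every $P\ge\max(m,2|U|)$ there is $A\subseteq U$ with*

$$\frac{|A|}{|U|}\ge\frac{\mathrm{Top}(P,m,\delta)}{2P},\qquad \nu(H\supseteq A)\ge\frac{1-\delta}{2}. \tag{3.5}$$

*Proof.* Repeat each object $\lfloor2P/|U|\rfloor$ times, which gives $3P/2\le n\le2P$. Apply Eq. (3.4), and keep the objects of which some copy was selected. □

## 4 The Classification

**THEOREM 4.1. (CLASSIFICATION)** *Every class $\mathcal F$ falls into exactly one of the following cases. Here $\delta\in(0,1)$ is fixed, $m$ is fixed and sufficiently large, and $P\to\infty$.*

*(i) If $v=\infty$, then $\mathrm{Top}(P,m,\delta)=O(m)$.*

*(ii) If $v<\infty$ and the rectangle property fails, then*

$$\mathrm{Top}(P,m,\delta)=\Omega\big(P^{2^{-v-1}}\big)\quad\text{and}\quad \mathrm{Top}(P,m,\delta)=o(P).$$

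*(iii) If the rectangle property holds and $s=\infty$, then for a constant $C_{\mathcal F}$ depending only on $\mathcal F$,*

$$(\delta/2)^{C_{\mathcal F}}P\ \le\ \mathrm{Top}(P,m,\delta)\ \le\ \delta P+O(m).$$

*(iv) If $s<\infty$, then for every $\epsilon>0$ we have $\mathrm{Top}(P,m,\delta)\ge(1-\epsilon)P$ once $m$ is large enough.*

*In (ii) and (iii), $m\ge C(v/\delta)\ln(2/\delta)$ suffices. The upper bounds hold for every fixed $m$.*

Thus the VC dimension, which decides learnability in classification, only decides here whether the clean segment grows at all. The guarantees make no use of negative training examples.

Case (iv) contains thresholds on the line and axis-parallel boxes. Most other parametric classes used in ranking have the rectangle property, by the following theorem [14] (see also [2]). If a semi-algebraic relation of bounded complexity holds for a constant fraction of the pairs from two finite sets, then it holds for all pairs from two subsets of constant relative size. Repetitions and rational weights can be encoded by an extra coordinate. This covers linear functions, polynomial kernels, and decision trees or ReLU networks of fixed size. Linear functions on $\mathbb R^d$ with $d\ge2$ have $s=\infty$, as points on a circle show, so they belong to case (iii).

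The idea of the proof is as follows; Appendix A has the details. In (ii), packing in the dual family yields many objects that are almost never separated from one another, so they are all positive together. In (iii), repeated use of the rectangle property raises the probability of a clean segment from $c$ to $1-\delta$. Conversely, a linear guarantee yields large rectangles for nearly full sets, and packing in the primal family extends this to all dense sets.

The small exponent in (ii) cannot be improved by more than a factor of 32.

**THEOREM 4.2. (WORST EXPONENT)** *For every $v\ge5$, there is a class of VC dimension at most $v$ such that $\mathrm{Top}(P,m,1/2)=O\big(P^{2^{4-v}}\big)$ for every fixed $m$.*

The guarantees extend to arbitrary labels, with a success probability that does not depend on the length of the list.

**COROLLARY 4.1. (ARBITRARY LABELS)** *Let $v<\infty$ and $1/m\le\beta\le1$. Suppose a list has $P$ positives, and some $f\in\mathcal F$ ranks at least $\beta P$ of them above all negatives. Then an algorithm can place $\mathrm{Top}(\beta P,\beta m,1/2)$ test positives at the absolute top with probability at least $\frac14(4m+1)^{-v}$.*

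*Proof.* Let $H^*$ be the clean segment of $f$, and $T$ the set of training positives. Guess $T\cap H^*$ uniformly among the at most $(|T|+1)^v$ possibilities, and relabel the other training objects as negative. A correct guess produces a training set for the separable list whose positives are $H^*$. With probability at least $1/2-1/4$, an optimal algorithm for that list succeeds and $|T|\le4m$. □

In particular, for fixed $\beta$, a constant fraction of the best clean segment can be recovered with constant probability if and only if the rectangle property holds.

## 5 Linear Ranking Functions

**THEOREM 5.1. (LINEAR FUNCTIONS)** *Let $\mathcal F$ consist of the linear functions on $\mathbb R^d$, with $d\ge2$, and let $\delta\le1/2$.*

*(a) If $m\ge C(d/\delta)\ln(1/\delta)$ and $P\ge8m$, then $\mathrm{Top}(P,m,\delta)\ge(\delta/d)^{Cd}P$.*

*(b) For every $m$ and all large $P$, $\mathrm{Top}(P,m,1/2)\le\big(C\ln(2m)/d\big)^{d/2}P$.*

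*(c) Let $K\ge3$ be odd. For every algorithm that outputs a linear function, there is a separable planar list with at least $P$ positives on which, with probability at least $1-1/K-Km/P$, fewer than $K/2$ positives score strictly above all test negatives.*

So with polynomially many labels and constant $\delta$, the optimal fraction is $d^{-\Theta(d)}$. By (c), the linear Infinite Push, TopPush [18] and linear RankSVM all have bounded guarantees.

For linear functions, it is not even necessary to see the list in advance. Let $\mathcal D=(\mathcal D_+,\mathcal D_-)$ be the distributions of positives and negatives, and define

$$R_\infty(f;\mathcal D)=\mathbf P_{x\sim\mathcal D_+}\big[f(x)\le f(z)\text{ for some }z\in\mathrm{supp}(\mathcal D_-)\big]. \tag{5.6}$$

This is the risk of [1], with ties counted as errors so that constant functions are not optimal.

**THEOREM 5.2. (DISTRIBUTION-FREE BOUND)** *Let $d\ge2$ and $\delta\le1/2$. There is a randomized algorithm that takes $(d/\delta)^{O(d)}$ examples from $\mathcal D_+$ and returns $f:\mathbb R^d\to\mathbb R$, with the following property. If some linear function has zero risk, then with probability at least $1-\delta$,*

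$$R_\infty(f;\mathcal D)\le1-(\delta/d)^{Cd}.$$

The guaranteed mass is small, but it lies above the entire support of $\mathcal D_-$, with no margin or tail assumption. Both positive results come from ranking a random simplex first, in the spirit of cuttings and simplicial partitions [10, 20]. The proofs are in Appendix B.

## 6 Consistency

We now fix $\mathcal D$ and let the sample grow. Given $n$ independent examples from each class, the Infinite Push [1] returns the function $f_n$ in a reproducing kernel Hilbert space (RKHS) that minimizes

$$\max_{1\le j\le n}\frac1n\sum_{i=1}^n\big(1-f(x_i^+)+f(x_j^-)\big)_++\frac{\lambda_n}{2}\|f\|^2. \tag{6.7}$$

**THEOREM 6.1. (CONSISTENCY)**

*(a) Use the kernel $e^{-(x-y)^2/2}$ on $\mathbb R$. For every positive sequence $\lambda_n\to0$, there is a $\mathcal D$ with disjoint supports such that $\limsup_n\mathbf E\,R_\infty(f_n;\mathcal D)=1$.*

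*(b) On any separable metric space, the smallest possible risk is $\mathcal D_+(\mathrm{supp}\,\mathcal D_-)$. There is a rule whose risk converges to this value almost surely for every $\mathcal D$.*

The failure in (a) comes from overshoot. Separating two nearby examples creates a high peak beside them, and an unseen negative can lie under that peak. The rule in (b) is a ranked form of support estimation [11]. Appendix C contains the proofs.

## 7 Conclusion and Open Questions

We have classified how many positives a fixed training sample can place at the absolute top of a growing list. The answer is unbounded for every VC class and linear for the usual parametric classes, but attaining it can require leaving the class. The constants deteriorate quickly with the dimension, and Theorems 4.2 and 5.1 show that this is unavoidable.

Three questions remain. First, the classification assumes that the unlabeled list is visible. Does the rectangle property always give a bound like that of Theorem 5.2 without this assumption? Second, our bounds for linear functions stop matching when $m$ is exponential in $d$, and the limiting fraction as $m\to\infty$ is unknown. Third, we have not addressed running time, and the hedging step is in general a very large linear program.

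## A Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* We start with two lower bounds on $\kappa(n,\delta/4,\delta)$. Let $\nu$ be a distribution on $(\delta/4)$-full sets of a list of $n$ objects. Call an object *safe* if $H\sim\nu$ omits it with probability at most $\delta/2$. By Markov's inequality, at least $n/2$ objects are safe.

**Finite VC dimension gives polynomial growth.** Let $D=2^{v+1}-1$ and $k=\lfloor\delta n^{1/(D+1)}/(8e)\rfloor$, and assume $k\ge1$. As in [9], define the distance between two objects as the probability that $H$ contains exactly one of them.

Choose a maximal family of safe objects at pairwise distance at least $\delta/(2k)$. By duality and packing, it has at most $e(D+1)(4ek/\delta)^D$ members. Our choice of $k$ ensures that

$$k\cdot e(D+1)(4ek/\delta)^D\le\tfrac12(8ek/\delta)^{D+1}\le n/2.$$

Hence some member $x$ has $k$ objects within distance $\delta/(2k)$. All of them lie in $H$ unless $H$ omits $x$ or separates $x$ from one of them. This has probability at most $\delta/2+k\cdot\delta/(2k)=\delta$. Therefore

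$$\kappa(n,\delta/4,\delta)\ge\big\lfloor\delta\, n^{2^{-v-1}}/(8e)\big\rfloor. \tag{A.1}$$

**The rectangle property gives linear growth.** The property implies $v<\infty$. Indeed, on a large shattered list, the uniform $\nu$ has $\nu(H\supseteq A)=2^{-|A|}$, contradicting Eq. (2.2).

We now iterate, in the manner of the bootstrapping arguments in [12, 14]. Let $A_0$ be the set of safe objects. Given $A_j\subseteq A_0$, let $q_j=\nu(H\not\supseteq A_j)$. If $q_j>\delta$, condition $\nu$ on $H\not\supseteq A_j$. Each object of $A_j$ is then omitted with probability at most $1/2$. So Eq. (2.2), applied to the list $A_j$, gives $A_{j+1}\subseteq A_j$ with $|A_{j+1}|\ge c|A_j|$ and $q_{j+1}\le(1-c)q_j$. Consequently,

$$\kappa(n,\delta/4,\delta)\ge\frac n2\,c^{\lceil\ln(1/\delta)/c\rceil}. \tag{A.2}$$

Substituting Eqs. (A.1) and (A.2), with $\delta/2$ in place of $\delta$, into Eq. (3.3) proves the lower bounds in (ii) and (iii).

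**Linear growth forces the rectangle property.** Let $v<\infty$. Suppose that, for some $m$, $\delta<1$ and $a>0$, we have $\mathrm{Top}(P,m,\delta)\ge aP$ for arbitrarily large $P$. Put $\eta=(1-\delta)/(4m)$, and let $U,\nu$ satisfy the hypothesis of Eq. (2.2).

Call $H$ *large* if $|H|\ge|U|/4$. The large sets have probability at least $1/3$. By packing, there are at most $L=e(v+1)(8e/\eta)^v$ large sets such that every large set differs from one of them in at most $\eta|U|/4$ objects. For one of them, say $H_0$, the sets within this distance have probability at least $1/(3L)$. Each of these sets is $\eta$-full on the list $H_0$.

Apply Corollary 3.1 to the list $H_0$ and the conditional distribution, with a suitably large $P$. It gives a set $A$ with

$$|A|\ge\frac a8|U|,\qquad\nu(H\supseteq A)\ge\frac{1-\delta}{6L}.$$

Both constants are independent of $U$ and $\nu$, so the rectangle property holds. This proves the upper bound in (ii).

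**Case (i).** Take a shattered list of $n=\lfloor2P\rfloor$ objects, and let $\eta=(1-\delta)/(4m)$. Let $H$ omit a uniformly random set of $\lfloor\eta n\rfloor$ objects. For large $P$, any $k$ objects all lie in $H$ with probability at most $e^{-\eta k/2}$. By Eq. (3.4), this probability is at least $(1-\delta)/2$ for some set of $k=\mathrm{Top}(P,m,\delta)$ objects. Hence $k=O(m)$.

**The upper bound in (iii).** Since $s=\infty$, we can take $n=\lceil P\rceil+1$ objects and let $H$ omit exactly one of them, chosen uniformly. Any $k$ objects lie in $H$ with probability $1-k/n$. Eq. (3.4) with $\eta=1/n$ gives $\mathrm{Top}(P,m,\delta)\le(\delta+m/P)n$.

**Case (iv).** We use the closure rule of [21]: rank first the intersection of all $H\in\mathcal H$ that contain the training positives. This set contains no negative.

If intersections of members of $\mathcal H$ shatter $n$ points, then for each point some member omits it and contains the others. So the intersections have VC dimension at most $s$. By the net theorem and Chernoff's bound, for large $m$ and with probability at least $1-\delta$, the closure omits at most an $\epsilon/2$ fraction of the positives, and at most a $2m/P$ fraction of them are used for training. This proves (iv).

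Finally, $s<\infty$ gives $v<\infty$ and linear growth, and hence the rectangle property. That property in turn gives $v<\infty$. The four cases are therefore exclusive and exhaustive. □

*Proof of Theorem 4.2.* Let $t=2^{v-4}$. For each large integer $M$, take a set $X_M$ of $M^t$ points. Form subsets $G_1,\dots,G_M$ by putting each point in each subset independently with probability $M^{-3/4}$. With probability tending to one, three things hold.

1. Every $G_i$ has at most $2M^{-3/4}|X_M|$ points, by Chernoff's bound.
2. No two points lie together in $5t$ of the sets. The failure probability is at most $M^{2t}(M\cdot M^{-3/2})^{5t}=M^{-t/2}$.
3. No $M$ points are all avoided by $M/4$ of the sets. The failure probability is at most $M^{tM}2^Me^{-M^{5/4}/4}$.

Fix such a system for each large $M$. Let $X$ be the disjoint union of the $X_M$, and let $\mathcal F$ consist of the indicator functions of all the sets $X\setminus G_i$. Then $\mathcal H$ consists of these sets, $\emptyset$ and $X$. At most $5t<2^{v-1}$ members of $\mathcal H$ omit two given points. Shattering $v+1$ points would require $2^{v-1}$ such members, so the VC dimension is at most $v$.

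For large $P$, let $M=\lceil(2P)^{1/t}\rceil$. Apply Eq. (3.4) to the list $X_M$, with $\eta=2M^{-3/4}$ and a uniformly chosen $G_i$. Since $n\le4P$, we have $\eta nm/P\le1/4$. The third property then gives $\mathrm{Top}(P,m,1/2)<M$. □

## B Proofs of Theorems 5.1 and 5.2

The next lemma is the random sampling construction of cuttings [10], with the dependence on $d$ made explicit as in [8].

**LEMMA B.1.** *Let $d\ge2$ and $\delta\le1/2$. Let $U$ be a nonempty list inside a $d$-dimensional simplex $\Sigma\subset\mathbb R^d$. Let $\nu$ be a finitely supported distribution on closed halfspaces that omits each object with probability at most $\delta/2$. Then the convex hull $\Delta$ of some $d+1$ points of $\Sigma$ contains at least $(\delta/d)^{Cd}|U|$ objects and satisfies $\nu(H\supseteq\Delta)\ge1-\delta$.*

*Proof.* The sets $\{H:y\in H\}$, for $y\in\mathbb R^d$, have VC dimension at most $d+1$. Their pairwise symmetric differences therefore have VC dimension $O(d)$. The net theorem gives $q=O(d^2\delta^{-1}\ln(d/\delta))$ halfspaces with the following property: two points that none of them separates are separated by $H\sim\nu$ with probability at most $\delta/(2d+2)$.

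Points have at most $(q+1)^{d+1}$ membership patterns in these halfspaces. Take the pattern shared by the most objects, and let $x_0$ be one of these objects. The points of $\Sigma$ with this pattern are described by $r=q+d+1$ linear inequalities. Tightening the strict ones slightly gives a closed polytope that still contains all these objects.

A $j$-dimensional polytope defined by $r$ inequalities is covered by $r^j$ convex hulls of $j+1$ of its points. To see this, cover each facet by induction and join the pieces to one fixed point. Hence some such hull $\Delta$ contains at least $|U|/r^{2d+1}$ objects.

Finally, $H$ contains $\Delta$ unless it omits $x_0$ or separates $x_0$ from one of the $d+1$ generating points. This has probability at most $\delta$. □

*Proof of Theorem 5.1.* (a) On a finite list, each member of $\mathcal H$ agrees with a closed halfspace. Applying Lemma B.1 to the safe objects gives $\kappa(n,\delta/4,\delta)\ge(\delta/d)^{Cd}n/2$. Now use Eq. (3.3), with $\delta/2$ in place of $\delta$.

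(b) Put $\eta=1/(8m)$, $t=\sqrt{2\ln(2/\eta)}$ and $r=(t+3)/\sqrt d$. We may assume $r<1$, since otherwise the claim is trivial. Let $U$ be a maximal $r$-separated subset of the unit ball. Comparing volumes gives $|U|\ge r^{-d}$.

For a standard Gaussian vector $g$, the halfspace $\{x:g\cdot x<t\}$ omits each point of $U$ with probability at most $\eta/2$. It is therefore $\eta$-full with probability at least $1/2$. Let $\nu$ be its distribution given that event. The set $A$ supplied by Corollary 3.1, which we may assume is nonempty, satisfies

$$\mathbf P\Big[\max_{x\in A}g\cdot x<t\Big]\ge\frac18.$$

We use two Gaussian inequalities [6]. By concentration, this maximum falls $u$ below its mean with probability at most $e^{-u^2/2}$, so its mean is at most $t+3=r\sqrt d$. By Sudakov's inequality, its mean is at least $r\sqrt{\ln|A|}/C$. Hence $|A|\le C^d$, and Eq. (3.5) gives $\mathrm{Top}(P,m,1/2)\le2P(Cr)^d$. Since $r^2=O(\ln(2m)/d)$, the claim follows.

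(c) Put $\lceil P\rceil$ positives at the origin, and one object at each vertex of a regular $K$-gon centered there. Make a uniformly chosen arc of $(K-1)/2$ consecutive vertices positive, and the other vertices negative. The direction of the middle of the arc ranks this list perfectly.

With probability at least $1-Km/P$, no vertex is in the training set. The output $w$ is then independent of the arc. At least $(K-1)/2$ vertices $z$ have $w\cdot z\ge0$, and the origin beats every negative only if these vertices are exactly the arc. This has probability at most $1/K$. Otherwise only the positive vertices can be on top. Averaging over the arcs gives the required list. □

*Proof of Theorem 5.2.* Let $U$ be the training sample, and choose a simplex $\Sigma$ containing it. Let $\rho=(\delta/d)^{Cd}$ be the fraction given by Lemma B.1 for confidence $\delta/2$. The $(d+1)$-tuples in $\Sigma$ whose hull $\Delta$ contains at least $\rho|U|$ examples form a compact set. For each closed halfspace $H$, the condition $\Delta\subseteq H$ is closed.

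We can therefore apply Sion's minimax theorem [25], which exchanges supremum and infimum for a bilinear payoff on convex sets that is upper semicontinuous in a compact maximizing variable and continuous in the other. Together with Lemma B.1, it gives a distribution on these tuples such that $\mathbf P[\Delta\subseteq H]\ge1-\delta/2$ for every closed halfspace $H\supseteq U$. Draw $\Delta$ and return its indicator function.

Let $f^*$ be linear with zero risk. Almost surely, the halfspace $\{x:f^*(x)\ge\min_Uf^*\}$ is disjoint from $\mathrm{supp}(\mathcal D_-)$. So with probability at least $1-\delta/2$, the output has risk $1-\mathcal D_+(\Delta)$.

Each hull is an intersection of $2^{O(d)}$ halfspaces, so the hulls have VC dimension $2^{O(d)}$. By uniform convergence, $(d/\delta)^{O(d)}$ examples ensure $\mathcal D_+(\Delta)\ge\rho/2$ with probability at least $1-\delta/2$. □

## C Proof of Theorem 6.1

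*Proof.* (a) First suppose that the two supports are finite and disjoint. Let $f^*$ be the unique function of least norm with $f^*(x)-f^*(z)\ge1$ for all positive atoms $x$ and negative atoms $z$. Once every atom has been sampled, comparison with $f^*$ in Eq. (6.7) shows that $\|f_n\|\le\|f^*\|$ and that the loss is $O(\lambda_n)$. The $f_n$ lie in a finite-dimensional space, and their limit points satisfy the margin constraints. Hence $f_n\to f^*$ almost surely.

Next we show how to extend finite disjoint sets $A$ of positives and $Z$ of negatives. Choose $g$ in the RKHS equal to $1$ on $A$ and $-1$ on $Z$. Add a negative at $t$ and a positive at $t+a$. Writing $K_x$ for the kernel function centered at $x$, let

$$h=\frac{K_{t+a}-K_t}{\|K_{t+a}-K_t\|^2}.$$

Then $h(t+a)=1/2$ and $h(t)=-1/2$. The value $h(t+1)$ does not depend on $t$, and is asymptotic to $e^{-1/2}/a$ as $a\to0$. Fix $a\in(0,1)$ with $h(t+1)>2\|g\|+3$.

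Now let $t\to\infty$. Then $g\to0$ at the two new atoms, $h\to0$ on $A\cup Z$, and $\langle g,h\rangle\to0$. So $g+(1+o(1))h$ satisfies all the margin constraints for a suitable $o(1)$ term. The least-norm solution for the enlarged sets thus obeys $\|f^*\|^2\le\|g\|^2+\|h\|^2+o(1)$. The constraint on the new pair says that $\langle f^*,h\rangle\ge\|h\|^2$. Therefore

$$\sup_x|f^*(x)-h(x)|\le\|f^*-h\|\le\|g\|+o(1).$$

For large $t$, it follows that $f^*(t+1)>\|g\|+2>\max_Af^*$.

We construct $\mathcal D$ in stages, starting with one atom of weight 1 in each class. Distributions are obtained by normalizing the weights within each class. At stage $k$, let $A_k$ be the current set of positives.

1. Add a pair of atoms as above, with $t$ exceeding all previous atoms by at least 2.
2. Choose $n_k>n_{k-1}$ so that, under the resulting finite distribution, $f_{n_k}(t+1)>\max_{A_k}f_{n_k}$ with probability at least $1-1/k$.
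3. Add a negative atom at $t+1$. Require this atom and all later ones to have total weight at most $1/(kn_k)$.

Rapidly decreasing positive weights meet all these requirements. The atoms do not accumulate, so the final supports are disjoint. Under the final distribution, the sample at size $n_k$ includes an atom added after $n_k$ was chosen with probability at most $2/k$. Hence $\mathbf E\,R_\infty(f_{n_k};\mathcal D)\ge(1-3/k)\,\mathcal D_+(A_k)$, which tends to 1.

(b) A positive lying in $\mathrm{supp}(\mathcal D_-)$ always counts as an error in Eq. (5.6), which gives the lower bound. For the rule, fix a countable base $B_1,B_2,\dots$ of open sets. Give $x$ the score $1/j$, where $B_j$ is the first set that contains $x$ and no training negative. Give it the score 0 if there is no such set.

Fix $J$. Almost surely, for all large $n$, the sets among $B_1,\dots,B_J$ that contain no training negative are exactly those disjoint from $\mathrm{supp}(\mathcal D_-)$. The score is then at least $1/J$ on their union, and at most $1/(J+1)$ on the support. As $J\to\infty$, these unions increase to the complement of the support. □
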